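# On Submatrix Bounds for the Best Uniform Low-Rank Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the distance, in the elementwise maximum norm, from a real $m\times n$ matrix to the matrices of rank at most $k$ by means of the singular values of its $s\times s$ submatrices, with repeated indices allowed. The earlier lower and upper bounds differ by the factor $(k+1)^2$ for $s=k+1$, and by $s^2/(s-k)\ge 4k$ in general. We obtain the factor $O(\sqrt k+\ln(m+n))$ for $s=2k$. If $\ln(m+n)=O(\sqrt k)$, we obtain $O(k^2/t^{3/2})$ for $s=k+t$, $1\le t\le k$. For $n\times n$ matrices with $n\ge 2^{14}k^4$, the first order is optimal as long as $\ln n\le k$, and the second is optimal for $t\ge\sqrt{k\ln k}$. For $s=k+1$ we do not improve the order $k^2$, but show that it cannot be reduced below $k^{3/2}/\ln k$.

## 1 Introduction

Let $E^k(A)$ be the error of best approximation of $A\in\mathbb R^{m\times n}$ by matrices of rank at most $k$ in the elementwise maximum norm. In contrast to the Frobenius norm [3], the singular values of $A$ do not determine this error. One therefore looks for a simpler quantity which encloses it from both sides, and we call the quotient of the two bounds their *gap*. Building on the maximal volume concept of Goreinov and Tyrtyshnikov [7, 8], Georgieva and Hofreither [5, Theorem 5] proved
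$$(k+1)^{-2}\beta_{k+1}(A)\le E^k(A)\le\beta_{k+1}(A), \tag{1}$$
where $\beta_{k+1}(A)$ is the largest modulus of a minor of order $k+1$ divided by the largest modulus of a minor of order $k$. The work of Osinsky and Zamarashkin [12] gives the gap $s^2/(s-k)$ with submatrices of size $s$. This is smallest for $s=2k$, where it equals $4k$. Recently, Ullrich [16, 17] obtained the gap $e(k+1)$ in terms of Hilbert numbers. In all these results, the gap is at least linear in $k$.

Here we reduce the gap to the order $\sqrt k$ for matrices with at most $e^{\sqrt k}$ rows and columns. Let $\delta_{k,s}(A)$ be the largest root mean square error of the rank $k$ truncated singular value decomposition of an $s\times s$ submatrix, where indices may be repeated. Our main result is that for $1\le k<m\le n$ and $s>k$,
$$\delta_{k,s}(A)\le E^k(A)\le C\Big(\frac{s}{s-k}\Big)^{3/2}\kappa\;\delta_{k,s}(A),\qquad \kappa:=\min\big\{\sqrt k+\ln n,\ \sqrt{k\ln m},\ k\big\}, \tag{2}$$
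with an absolute constant $C$. For $s=2k$, the gap is thus $o(k)$ whenever $\ln m=o(k)$. For $s=k+t\le 2k$ and $\ln n=O(\sqrt k)$, the order $k^2/t$ is replaced by $k^2/t^{3/2}$.

We also prove lower bounds for the gap, which hold even if $\delta_{k,s}(A)$ is replaced by the largest exact approximation error of a submatrix. For $m=n\ge2^{14}k^4$, they show that (2) has the optimal order for $s=2k$, including the dependence on $n$. If in addition $\ln n=O(\sqrt k)$, the order is optimal for all $\sqrt{k\ln k}\le t\le k$. For bounded $t$, (2) does not improve the order of the known bounds.

Section 2 contains the definitions and restates the earlier bounds. In Section 3, we estimate the error by weighted singular values, using a notion of volume in which the singular values carry different exponents. In Section 4, we pass from weights to submatrices and prove (2). The matrices which show sharpness are constructed in Section 5.

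## 2 Approximation error and submatrices

### 2.1 Problem statement

Throughout, $A\in\mathbb R^{m\times n}$ with $1\le k<m\le n$, and $\kappa$ is as in (2). We write $|A|_{\max}$, $|A|_F$ and $|A|_{1,1}$ for the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the entries, and
$$E^k(A):=\min_{\operatorname{rank}G\le k}|A-G|_{\max}.$$
Singular values $\sigma_1\ge\sigma_2\ge\dots$ are continued by zeros, $\preceq$ is the semidefinite order, and $\langle n\rangle:=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

**Definition 1.** For an integer $s>k$, let
$$\delta_{k,s}(A):=\frac1s\max_{I,J}\Big(\sum_{l>k}\sigma_l(A_{I,J})^2\Big)^{1/2},\qquad L_{k,s}(A):=\max_{I,J}E^k(A_{I,J}),$$
where $I\in\langle m\rangle^s$ and $J\in\langle n\rangle^s$ are vectors of not necessarily distinct row and column indices.

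Repeating a row or column does not change $E^k$, and deleting one does not increase it. For $s\le m$, the maximum defining $L_{k,s}(A)$ may therefore be restricted to distinct indices.

**Definition 2.** For nonnegative $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$, let $D_\mu:=\operatorname{diag}(\mu)$ and $A[\mu,\nu]:=D_\mu^{1/2}AD_\nu^{1/2}$. We set
$$h_l(A):=\max_{\mu,\nu}\sigma_l(A[\mu,\nu]),\qquad H_k(A):=\max_{1\le a\le k}\sqrt a\;h_{k+a}(A),$$
where $\mu$ and $\nu$ run over all probability vectors.

These quantities give lower bounds for the error.

**Lemma 1.** *We have $\delta_{k,s}(A)\le L_{k,s}(A)\le E^k(A)$ and $H_k(A)\le E^k(A)$.*

*Proof.* Let $G$ be a best approximation to $A$. Since $\operatorname{rank}G_{I,J}\le k$, we have $L_{k,s}(A)\le E^k(A)$. For probability vectors $\mu,\nu$, the Eckart–Young theorem [3] gives
$$a\,\sigma_{k+a}(A[\mu,\nu])^2\le\sum_{l>k}\sigma_l(A[\mu,\nu])^2\le|(A-G)[\mu,\nu]|_F^2\le E^k(A)^2 .$$
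This proves the last inequality. The same estimate for $A_{I,J}$ with uniform weights proves the first. $\square$

### 2.2 Earlier upper bounds

Let $\operatorname{rank}A>k$, and let $B$ be a submatrix of size $k+1$ with maximal $|\det B|$. By Cramer's rule, $|B^{-1}|_{\max}\le1/\beta_{k+1}(A)$, so that $\delta_{k,k+1}(A)\ge(k+1)^{-2}\beta_{k+1}(A)$. Thus $\delta_{k,k+1}(A)$ is at least the lower bound in (1), and $E^k(A)\le(k+1)^2\delta_{k,k+1}(A)$. More generally, the estimate of Osinsky and Zamarashkin [12], see also [17, proof of Theorem 4], yields
$$E^k(A)\le\frac{s}{s-k}\max_{I,J}\sigma_{k+1}(A_{I,J})\le\frac{s^2}{s-k}\,\delta_{k,s}(A),\qquad k<s\le m. \tag{3}$$

Up to a factor of at most $\pi/2$, the $h_l(A)$ are the Hilbert numbers of $A\colon\ell_1^n\to\ell_\infty^m$ [17, Lemma 11]. Ullrich's inequality [16] therefore gives
$$E^k(A)\le Ck\,h_{k+1}(A), \tag{4}$$
and the order $k$ cannot be improved uniformly in $m$ and $n$ [17, Lemma 5].

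## 3 Bounds in terms of weighted singular values

### 3.1 Weights of maximal volume

Let $1\le r<\operatorname{rank}A$, and let $\alpha_1,\dots,\alpha_{r+1}$ be positive numbers with sum $\Lambda$ and minimum $\alpha_*$. We choose probability vectors $\mu,\nu$ which maximize
$$\prod_{l=1}^{r+1}\sigma_l(A[\mu,\nu])^{\alpha_l}. \tag{5}$$
The maximum is positive. Write $\sigma_l:=\sigma_l(A[\mu,\nu])$ and $\Sigma:=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Let the columns of $\hat U,\hat V$ be the first $r$ left and right singular vectors of $A[\mu,\nu]$, and put $U:=AD_\nu^{1/2}\hat V\Sigma^{-1}$ and $V:=A^\top D_\mu^{1/2}\hat U\Sigma^{-1}$. Then
$$D_\mu^{1/2}U=\hat U,\qquad D_\nu^{1/2}V=\hat V,\qquad AD_\nu V=U\Sigma,\qquad U^\top D_\mu A=\Sigma V^\top. \tag{6}$$
By a *block* we mean a maximal subset of $\langle r\rangle$ on which $\sigma_l$ is constant.

The first part of the following lemma adapts the determinant argument of [7, 16]. The second is a first order condition of the kind used for optimal designs [9].

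**Lemma 2.** *With this notation, the following statements hold.*

*(a) $|A-U\Sigma V^\top|_{\max}\le e\Lambda\sigma_{r+1}/\alpha_*$.*

*(b) Let $\mu',\nu'$ be probability vectors and $W:=U^\top D_{\mu'}U+V^\top D_{\nu'}V$. For each block $K$, let $(\lambda_l)_{l\in K}$ be the eigenvalues of $W_{K,K}$ in nonincreasing order. Then $\sum_{l=1}^r\alpha_l\lambda_l\le2\Lambda$.*

*Proof.* For probability vectors $\mu',\nu'$ and $\eta>0$, let $\tilde\mu:=\mu+\eta\mu'$, $\tilde\nu:=\nu+\eta\nu'$ and $\tilde\sigma_l:=\sigma_l(A[\tilde\mu,\tilde\nu])$. If $XX^\top\preceq D_{\tilde\mu}$, then $X=D_{\tilde\mu}^{1/2}X_0$ with a contraction $X_0$. Hence
$$\sigma_l(X^\top AY)\le\tilde\sigma_l\qquad\text{whenever } XX^\top\preceq D_{\tilde\mu},\ \ YY^\top\preceq D_{\tilde\nu}. \tag{7}$$
In particular, $\tilde\sigma_l\ge\sigma_l$. Since $\tilde\mu/(1+\eta)$ and $\tilde\nu/(1+\eta)$ are probability vectors, the maximality of (5) gives
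$$\sum_{l=1}^{r+1}\alpha_l\ln\frac{\tilde\sigma_l}{\sigma_l}\le\Lambda\ln(1+\eta)\le\Lambda\eta, \tag{8}$$
and all terms on the left are nonnegative.

(a) Take the coordinate vectors $\mu'=e_i$, $\nu'=e_j$. The matrices $X=(D_\mu U,\ \sqrt\eta\,e_i)$ and $Y=(D_\nu V,\ \sqrt\eta\,e_j)$ are admissible in (7), and by (6),
$$X^\top AY=\begin{pmatrix}\Sigma&\sqrt\eta\,\Sigma V^\top e_j\\ \sqrt\eta\,e_i^\top U\Sigma&\eta A_{ij}\end{pmatrix}.$$
The determinant of this matrix is $\eta\,(A-U\Sigma V^\top)_{ij}\det\Sigma$. From (7) and (8), we obtain
$$\frac{\eta\,|(A-U\Sigma V^\top)_{ij}|}{\sigma_{r+1}}\le\prod_{l=1}^{r+1}\frac{\tilde\sigma_l}{\sigma_l}\le e^{\Lambda\eta/\alpha_*},$$
and it remains to choose $\eta=\alpha_*/\Lambda$.

(b) Let $P:=U^\top D_{\mu'}U$ and $Q:=V^\top D_{\nu'}V$. The columns of $D_{\tilde\mu}^{1/2}U(\mathrm{Id}+\eta P)^{-1/2}$ are orthonormal. Thus $X=D_{\tilde\mu}U(\mathrm{Id}+\eta P)^{-1/2}$ is admissible in (7), and so is $Y=D_{\tilde\nu}V(\mathrm{Id}+\eta Q)^{-1/2}$. By (6), as $\eta\to0$,
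$$T:=X^\top AY=\Sigma+\tfrac\eta2(P\Sigma+\Sigma Q)+O(\eta^2).$$
Therefore $T^\top T=\Sigma^2+\eta\Delta+O(\eta^2)$ with a symmetric matrix $\Delta$ such that $\Delta_{K,K}=\sigma_l^2W_{K,K}$ for each block $K$ and $l\in K$. First order perturbation theory for symmetric matrices gives $\sigma_l(T)^2=\sigma_l^2(1+\eta\lambda_l)+O(\eta^2)$. Hence $\ln(\tilde\sigma_l/\sigma_l)\ge\eta\lambda_l/2+O(\eta^2)$ for $l\le r$. We insert this into (8), divide by $\eta$ and let $\eta\to0$. $\square$

### 3.2 Reduction to rank $k$

We will take $r=2k-1$ and truncate $U\Sigma V^\top$. If the indices $k$ and $k+1$ lie in the same block, we have to decide which subspace of this block to discard. The next lemma is used for this choice. Its proof starts from the semidefinite relaxation employed by Varadarajan, Venkatesh, Ye and Zhang [18] for radii of point sets.

**Lemma 3.** *Let $z_1,\dots,z_N\in\mathbb R^d$, $N\ge2$, and $a\in\langle d\rangle$. Assume that for every probability vector $\pi$, the sum of the $a$ smallest eigenvalues of $\sum_i\pi_iz_iz_i^\top$ is at most $\tau$. Then there is an orthogonal projection $\Pi$ with $a/24\le\operatorname{rank}\Pi\le a$ and*
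$$\|\Pi z_i\|_2^2\le C\Big(1+\frac{\ln N}{a}\Big)\tau\qquad\forall i\in\langle N\rangle .$$

*Proof.* The sum of the $a$ smallest eigenvalues of a symmetric matrix $W$ is the minimum of $\operatorname{tr}(MW)$ over all $M$ with $0\preceq M\preceq\mathrm{Id}$ and $\operatorname{tr}M=a$. By the minimax theorem, one such $M$ satisfies $z_i^\top Mz_i\le\tau$ for all $i$.

Let $T:=M^{1/2}\Omega$, where $\Omega\in\mathbb R^{d\times a}$ has independent standard normal entries. Since $\operatorname{tr}M^2\le a$,
$$\mathbb E\operatorname{tr}(T^\top T)=a^2,\qquad\mathbb E\operatorname{tr}\big((T^\top T)^2\big)=a^3+a(a+1)\operatorname{tr}M^2\le3a^3 .$$
A uniformly chosen eigenvalue of $T^\top T$ thus has mean $a$ and second moment at most $3a^2$. By the Paley–Zygmund inequality, it is at least $a/2$ with probability at least $1/12$. Let $\Pi$ be the spectral projection of $TT^\top$ for the interval $[a/2,\infty)$. Its rank is at most $a$ and has mean at least $a/12$. Hence the rank is at least $a/24$ with probability at least $1/24$.

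Moreover, $\|\Pi z_i\|_2^2\le\frac2a\|T^\top z_i\|_2^2$, and $\|T^\top z_i\|_2^2$ has the distribution of $(z_i^\top Mz_i)\chi_a^2$. From $\mathbb Ee^{\chi_a^2/4}=2^{a/2}$ we get $\mathbb P(\chi_a^2>2a+4\ln(25N))\le1/(25N)$. Thus the asserted bounds fail with probability at most $1/25<1/24$. $\square$

Combining the two lemmas, we obtain the first two-sided estimate.

**Theorem 1.** *For $A\in\mathbb R^{m\times n}$ and $1\le k<m\le n$, we have*
$$H_k(A)\le E^k(A)\le C\kappa\,H_k(A).$$

*Proof.* The lower bound is part of Lemma 1. Appending zero rows and columns changes neither $E^k(A)$ nor $H:=H_k(A)$, and doubling $m$ and $n$ changes $\kappa$ by a bounded factor. So we may assume $m\ge2k$ and then, by continuity, $\operatorname{rank}A\ge2k$. Note that $\kappa\ge c\sqrt k$.

We apply Lemma 2 with $r=2k-1$ and
$$\alpha_l:=\frac1k\quad(l\le k),\qquad\alpha_{k+a}:=\frac1{\sqrt{ka}}+\frac1{a^{3/2}}+\frac1{a(1+\ln k)}\quad(1\le a\le k).$$
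Then $\alpha_*=1/k$ and $\Lambda\le7$. Since $\sigma_{2k}\le H/\sqrt k$, part (a) gives
$$|A-U\Sigma V^\top|_{\max}\le7e\sqrt k\,H. \tag{9}$$
This settles the case $k=1$. For $k\ge2$, let $K=\{k-b+1,\dots,k+a\}$, with $a\ge1$ and $b\ge0$, be the block containing $k+1$. Its singular value $\theta=\sigma_{k+a}$ is at most $H/\sqrt a$. Let $U_K,V_K$ consist of the columns of $U,V$ with indices in $K$, and denote their rows by $x_i,y_j\in\mathbb R^{a+b}$.

For $k<l\le r$, we have $\sigma_l\le H/\sqrt{l-k}\le\sqrt k\,H\alpha_l$. Using Lemma 2(b) with $\mu'=e_i$, $\nu'=e_j$ and taking the trace in each block, we find
$$\sum_{l=k+a+1}^r\sigma_l(U_{il}^2+V_{jl}^2)\le14\sqrt k\,H,\qquad\|x_i\|_2^2+\|y_j\|_2^2\le14k. \tag{10}$$
Let $\Pi$ be an orthogonal projection of rank $a$ in $\mathbb R^{a+b}$, and let $u_l,v_l$ be the columns of $U,V$. The matrix
$$G:=\sum_{l\le k-b}\sigma_lu_lv_l^\top+\theta\,U_K(\mathrm{Id}-\Pi)V_K^\top$$
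has rank at most $k$, and by (9) and (10),
$$|A-G|_{\max}\le C\sqrt k\,H+\frac H{\sqrt a}\max_{i,j}\|\Pi x_i\|_2\|\Pi y_j\|_2. \tag{11}$$

We now construct $\Pi$. Let $z_1,\dots,z_N$, $N\ge2$, be any subfamily of the vectors $x_i,y_j$. Every convex combination of the $z_iz_i^\top$ is bounded above by a matrix $W_{K,K}$ as in Lemma 2(b). Compress it to a subspace $\mathcal H$ of dimension $b+a'$, where $1\le a'\le a$. By the min-max principle, the sum of the $a'$ smallest eigenvalues of the compression is at most
$$\lambda_{k+1}+\dots+\lambda_{k+a'}\le14/\alpha_{k+a'},$$
where we used $\alpha_{k+1}\ge\dots\ge\alpha_{k+a'}$. Lemma 3, applied in $\mathcal H$, gives an orthogonal projection $\Pi'$ onto a subspace of $\mathcal H$ of dimension between $a'/24$ and $a'$ such that
$$\|\Pi'z_i\|_2^2\le\frac{C}{\alpha_{k+a'}}\Big(1+\frac{\ln N}{a'}\Big)\le C\Big(\min\{\sqrt{ka'},\,a'(1+\ln k)\}+\sqrt{a'}\,\ln N\Big).$$
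We start with $\mathcal H=\mathbb R^{a+b}$, pass to the orthogonal complement of the range of $\Pi'$ in $\mathcal H$, and repeat until $\dim\mathcal H=b$. In each step, $a'$ drops to at most $\frac{23}{24}a'$. The sum $\Pi$ of these mutually orthogonal projections has rank $a$, and summing geometric series yields
$$\|\Pi z_i\|_2^2\le C\Big(\min\{\sqrt{ka},\,a(1+\ln k)\}+\sqrt a\,\ln N\Big). \tag{12}$$

If the $z_i$ are all $m+n$ vectors, then (11) and (12) give $E^k(A)\le C(\sqrt k+\ln n)H$. If they are only $x_1,\dots,x_m$, then $\|\Pi x_i\|_2^2\le Ca\ln m$ because $m>k$. Together with $\|y_j\|_2^2\le14k$, this gives $E^k(A)\le C\sqrt{k\ln m}\,H$. Finally, (10) and (11) alone give $E^k(A)\le CkH$. $\square$

**Remark 1.** Ullrich's inequality (4), applied with rank $2k-1$, gives $E^{2k-1}(A)\le C\sqrt k\,H_k(A)$, which corresponds to (9). This is not a two-sided estimate, since $E^{2k-1}(A)$ may vanish while $E^k(A)$ does not. The new point in Theorem 1 is that the rank is the same on both sides. We will see in Section 5 that the dependence on the size of $A$ is then unavoidable.

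## 4 Bounds in terms of submatrices

To replace the weights by $s$ rows and $s$ columns, we apply the method of interlacing polynomials of Marcus, Spielman and Srivastava [10, 11] to both sides of the matrix. We begin with the facts that we need.

### 4.1 Real-rooted polynomials

Let $\mathcal P$ be the set of polynomials $g(x)=\prod_l(1+\lambda_lx)$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and only finitely many $\lambda_l=:\lambda_l(g)$ are nonzero. We write $g\trianglelefteq\tilde g$ if $\lambda_l(g)\le\lambda_l(\tilde g)$ for all $l$. For a matrix $B$, let $g_B(x):=\det(\mathrm{Id}+xB^\top B)$, so that $\lambda_l(g_B)=\sigma_l(B)^2$. The following results are usually stated for the reversed, monic polynomials.

**Theorem 2** ([10, Section 4], [11, Section 2])**.**

*(a) If $w_1,\dots,w_s$ are independent random vectors with finitely many values, then $\mathbb E\det(\mathrm{Id}+x\sum_iw_iw_i^\top)\in\mathcal P$.*

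*(b) Assume that all convex combinations of $g_1,\dots,g_N$ lie in $\mathcal P$. Then each such combination $g$ satisfies $\lambda_r(g)\le\max_i\lambda_r(g_i)$ for every $r$.*

Let $(s)_j:=s(s-1)\cdots(s-j+1)$, and let $T_s$ be the linear map on polynomials with $T_sx^j=(s)_jx^j$. We record its standard properties.

**Lemma 4.** *Let $g,\tilde g\in\mathcal P$ and $s\ge1$. Then $T_sg\in\mathcal P$ and $T_sg\trianglelefteq T_{s+1}g$. If $g\trianglelefteq\tilde g$, then $T_sg\trianglelefteq T_s\tilde g$.*

*Proof.* With $\partial=d/dx$, we have
$$p_s(x):=x^s\,(T_sg)(-1/x)=\prod_l(1-\lambda_l(g)\partial)\,x^s .$$
Let $f$ be real-rooted and $\lambda>0$. The roots of $f-\lambda f'$ are the roots of $f$, with multiplicities reduced by one, and the solutions of $f'/f=1/\lambda$. There is one solution between any two consecutive distinct roots of $f$, and one to the right of the largest root. Since $f'/f$ decreases on these intervals, the solutions increase with $\lambda$.

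As the factors $1-\lambda_l(g)\partial$ commute, $p_s$ is real-rooted and its ordered roots are nondecreasing in each $\lambda_l(g)$. In particular, they are nonnegative. This proves the first and last statements. The second follows from $p_{s+1}'=(s+1)p_s$ and Rolle's theorem. $\square$

The map $T_s$ describes the effect of sampling $s$ rows or columns.

**Lemma 5.** *Let $\mu,\nu$ be probability vectors and $r,s\ge1$. There are $I\in\langle m\rangle^s$ and $J\in\langle n\rangle^s$ with*
$$\sigma_r(A_{I,J})^2\ge\lambda_r\big(T_s^2\,g_{A[\mu,\nu]}\big).$$

*Proof.* Draw the entries of $I$ and $J$ independently according to $\mu$ and $\nu$, respectively, and let $B_J:=D_\mu^{1/2}A_{\langle m\rangle,J}$. The coefficient of $x^j$ in $g_B$ is the sum of the squared minors of order $j$ of $B$. A minor with a repeated index vanishes, and $j$ distinct indices can be placed on $s$ positions in $(s)_j$ ways. Hence
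$$\mathbb E_J\,g_{B_J}=T_s\,g_{A[\mu,\nu]},\qquad\mathbb E_I\,g_{A_{I,J}}=T_s\,g_{B_J}.$$

By Theorem 2(a), applied to the columns of $B_J$, and by Lemma 4, the polynomial $T_s\mathbb E_J\,g_{B_J}$ lies in $\mathcal P$ for every product distribution of $J$. Condition on one entry of $J$. A convex combination of the resulting conditional expectations corresponds to another distribution of that entry, so Theorem 2(b) applies. We can therefore fix the entries of $J$ one at a time without decreasing $\lambda_r$. This gives a $J$ with $\lambda_r(T_sg_{B_J})\ge\lambda_r(T_s^2g_{A[\mu,\nu]})$.

For this $J$, the same argument applied to $\mathbb E_I\,g_{A_{I,J}}$ gives an $I$ with $\lambda_r(g_{A_{I,J}})\ge\lambda_r(T_sg_{B_J})$. $\square$

It remains to estimate the roots when all nonzero singular values are equal. For positive integers $n_1,n_2,n_3$, let
$$g_{n_1,n_2,n_3}(x):=T_{n_1}T_{n_2}(1+x)^{n_3}=\sum_j(n_1)_j(n_2)_j(n_3)_j\frac{x^j}{j!}.$$
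This polynomial is symmetric in its three parameters. By Lemma 4, it lies in $\mathcal P$ and is nondecreasing in each parameter with respect to $\trianglelefteq$.

**Lemma 6.** *For integers $r\ge1$ and $0\le u\le v$, we have*
$$\lambda_r(g_{r,r+u,r+v})\ge\max\Big\{\frac{(u+1)(v+1)}r,\ \frac{u^2v}{8(r+u)}\Big\}.$$

*Proof.* The $r$ positive numbers $\lambda_l(g_{r,r+u,r+v})$ are the roots of
$$f_{u,v}(x):=\sum_{i=0}^r\binom ri\frac{(-x)^i}{(u+i)!\,(v+i)!}.$$
The sum of their reciprocals is $r/((u+1)(v+1))$, which proves the first bound.

For the second, let $u\ge1$ and put $f_0:=f_{u,v}$, $f_1:=f_{u-1,v}$, $f_2:=f_{u-1,v-1}$. Comparing coefficients shows
$$f_1=uf_0+xf_0',\qquad f_2=vf_1+xf_1',\qquad f_2'=xf_0'-rf_0. \tag{13}$$
The ordered roots of $f_0$ dominate those of $f_1$, which dominate those of $f_2$. Let $\xi$ be the smallest root of $f_2$. The function $y_i:=-xf_i'/f_i$ is the sum of $x/(\zeta-x)$ over the roots $\zeta$ of $f_i$. Hence $0\le y_0\le y_1\le y_2$ on $[0,\xi)$, and there is an $x\in(0,\xi)$ with $y_2(x)=u/2$. At this point, (13) reads $f_1=(u-y_0)f_0$, $f_2=(v-y_1)f_1$ and $y_2f_2=x(r+y_0)f_0$. Therefore
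$$\lambda_r(g_{r,r+u,r+v})\ge\xi>x=\frac{y_2(u-y_0)(v-y_1)}{r+y_0}\ge\frac{u^2v}{8(r+u)}.\qquad\square$$

### 4.2 Two-sided bounds for the approximation error

We can now compare the two lower bounds from Lemma 1.

**Lemma 7.** *For $s=k+t$ with $t\ge1$, we have $\delta_{k,s}(A)\ge\frac1{14}(t/s)^{3/2}H_k(A)$.*

*Proof.* Choose $a,\mu,\nu$ such that $H_k(A)=\sqrt a\,h$ with $h:=\sigma_{k+a}(A[\mu,\nu])$. Then $(1+h^2x)^{k+a}\trianglelefteq g_{A[\mu,\nu]}$. For an integer $1\le b\le\min\{a,t\}$, put
$$r:=k+b,\qquad u:=t-b,\qquad v:=\max\{a,t\}-b .$$
By Lemmas 4 and 5, there are $I,J$ with
$$\sigma_r(A_{I,J})^2\ge h^2\lambda_r(g_{s,s,k+a})\ge h^2\lambda_r(g_{r,r+u,r+v}),$$
where in the last step the smallest of the three parameters was lowered to $r$. Consequently,
$$s^2\delta_{k,s}(A)^2\ge b\,h^2\lambda_r(g_{r,r+u,r+v}).$$

If $t=1$, we take $b=1$. By the first bound in Lemma 6, the right-hand side is at least $ah^2/s$. If $t\ge2$, we take $b=\min\{a,\lfloor t/2\rfloor\}$. Then $u\ge t/2$ and $bv\ge\frac b2\max\{a,t\}\ge at/6$. By the second bound, the right-hand side is at least $ah^2t^3/(192s)$. Since $192<14^2$, the statement follows in both cases. $\square$

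This leads to our main result.

**Theorem 3.** *There is an absolute constant $C$ such that for all $A\in\mathbb R^{m\times n}$, $1\le k<m\le n$ and $s>k$,*
$$\delta_{k,s}(A)\le L_{k,s}(A)\le E^k(A)\le C\Big(\frac s{s-k}\Big)^{3/2}\min\big\{\sqrt k+\ln n,\ \sqrt{k\ln m},\ k\big\}\;\delta_{k,s}(A).$$

*Proof.* The first two inequalities are part of Lemma 1. The last one follows from Theorem 1 and Lemma 7. $\square$

**Remark 2.** Let $\ln n=O(\sqrt k)$ and $s=k+t\le2k$. The gap in Theorem 3 is $O(k^2/t^{3/2})$, which is smaller than the gap in (3) by a factor of order $\sqrt t$. For instance, a gap of order $k$ requires $t\asymp k$ in (3), whereas here $t\asymp k^{2/3}$ suffices. Unlike (1) and (3), our estimate is not realized by a skeleton or pseudo-skeleton approximation on the selected rows and columns.

**Remark 3.** Repeated indices are needed in $\delta_{k,s}$, although not in $L_{k,s}$. Let $A=\operatorname{diag}(\gamma,\dots,\gamma,1,0,\dots,0)$ with $k$ entries $\gamma\ge1$. By [5, Theorem 3], $E^k(A)=(1+k/\gamma)^{-1}$, which tends to $1$ as $\gamma\to\infty$. With distinct indices only, the value of $\delta_{k,2k}(A)$ would be $1/(2k)$.

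## 5 Sharpness of the bounds

**Definition 3.** Let $\Gamma_{k,s}(m,n)$ be the supremum of $E^k(A)/L_{k,s}(A)$ over all $A\in\mathbb R^{m\times n}$ of rank greater than $k$.

This number is at least $1$ and nonincreasing in $s$. Padding with zeros shows that it is nondecreasing in $m$ and $n$. Since $\delta_{k,s}\le L_{k,s}$, the factor in Theorem 3 cannot be replaced by anything smaller than $\Gamma_{k,s}(m,n)$.

### 5.1 Submatrices of size at least $2k$

We first construct a matrix which is far from low rank although all its small submatrices are sparse. The counting of sign patterns is an idea of Alon, Frankl and Rödl [1].

**Lemma 8.** *Let $r,s\ge1$ and $N=(32rs)^2$. There is a matrix $S\in\{-1,0,1\}^{N\times N}$ with $E^r(S)=1$ such that for all $j\le s$, any $j$ distinct rows and $j$ distinct columns meet in fewer than $4j$ nonzero entries.*

*Proof.* Mark each position independently with probability $p=32r/N$. The probability that some $j\times j$ submatrix with $j\le s$ contains $4j$ marked positions is at most
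$$\sum_{j\le s}N^{2j}\binom{j^2}{4j}p^{4j}\le\sum_{j\le s}\Big(N^2\Big(\frac{ejp}4\Big)^4\Big)^j\le\sum_{j\ge1}\Big(\frac e4\Big)^{4j}<\frac12 .$$
By Chebyshev's inequality, at least $16rN$ positions are marked with probability greater than $1/2$. So there is a set of exactly $M=16rN$ positions with the required sparsity.

The entries of a matrix of rank at most $r$ are quadratic polynomials in $v=2rN$ variables. By Warren's theorem [19], $M\ge v$ such polynomials realize at most $(8eM/v)^v$ sign patterns without zeros. Here this number is $(64e)^v<2^M$. Let $S$ carry a pattern which is not realized on the chosen positions, and let it vanish elsewhere. Every $G$ of rank at most $r$ then has $S_{ij}G_{ij}\le0$ at some position with $|S_{ij}|=1$. Thus $E^r(S)=1$. $\square$

The two terms in the next theorem come from this matrix and from a matrix of rank $k+1$, respectively.

**Theorem 4.** *Let $k\ge2$, $s\ge2k$ and $n\ge m\ge(32ks)^2$. With $\omega:=\ln(es/k)$ and $\ell_m:=\min\{k,\ln m\}$, we have*
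$$\Gamma_{k,s}(m,n)\ge c\Big(\sqrt{\frac k\omega}+\frac{\sqrt{\ell_m\ell_n}}\omega\Big).$$

*Proof.* For the first term, take $S$ from Lemma 8 with $r=k$, and let $B$ be an $s\times s$ submatrix with distinct indices. Every submatrix of $B$ has a row or a column with at most three nonzero entries. Removing such rows and columns successively, we write $B=B_1+B_2^\top$, where all rows of $B_1$ and $B_2$ have Euclidean norm at most $\sqrt3$.

By the theorem of Garnaev and Gluskin [4], there is a subspace $\mathcal X\subset\mathbb R^s$ of codimension $\lfloor k/2\rfloor$ on which $\|x\|_2\le C\sqrt{\omega/k}\,\|x\|_1$. By duality [5, Corollary 1], each row of $B_1$ and $B_2$ has $\ell_\infty$-distance at most $C\sqrt{\omega/k}$ from $\mathcal X^\perp$. Hence $E^k(B)\le C\sqrt{\omega/k}$, whereas $E^k(S)=1$.

For the second term, let $d:=k+1$ and $b:=\min\{d,\lfloor\log_5(m/d)\rfloor\}\ge c\ell_m$. Split $\mathbb R^d$ into at most $2d/b$ coordinate subspaces of dimension at most $b$. In the unit sphere of each, choose a $\frac12$-net with at most $5^b$ points. These points are the rows of a matrix $U$ with at most $m$ rows, and
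$$\|Ux\|_\infty\ge w_U\|x\|_2,\qquad w_U:=\sqrt{b/(8d)}\ge c\sqrt{\ell_m/k}.$$
Define $V$ and $w_V$ in the same way with $n$ in place of $m$, and let $A:=UV^\top$.

Let $\operatorname{rank}G\le k$. The range of $U$ has larger dimension than that of $G$. By the theorem of Krein, Krasnosel'skii and Milman [13, Chapter II], it contains a vector $Ux$ whose norm and whose distance from the range of $G$, both in $\ell_\infty$, equal $1$. Then $\|x\|_2\le1/w_U$. By duality, $x=V^\top z$ with $\|z\|_1\le\|x\|_2/w_V$. Therefore
$$1\le\|(A-G)z\|_\infty\le\frac{|A-G|_{\max}}{w_Uw_V},$$
which shows $E^k(A)\ge c\sqrt{\ell_m\ell_n}/k$.

A submatrix $A_{I,J}$ involves at most $2s$ unit vectors $u$ among the rows of $U$ and $V$. Let $g$ be a standard normal vector in $\mathbb R^d$ and $R:=\sqrt{2\ln(4s/d)}$. By Šidák's inequality [14], the probability that $|u\cdot g|\le R$ for all these $u$ is at least the product of the individual probabilities, and thus at least $(1-\frac d{4s})^{2s}\ge e^{-d}$. On the other hand, $\mathbb P(\|g\|_2\le\sqrt d/5)\le(\sqrt e/5)^d<e^{-d}$. So there is a unit vector $x$ with $|u\cdot x|\le5R/\sqrt d$ for all these $u$. The matrix $U(\mathrm{Id}-xx^\top)V^\top$ has rank at most $k$ and differs from $A$ by at most $25R^2/d$ on the rows $I$ and columns $J$. Hence $L_{k,s}(A)\le C\omega/k$. $\square$

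### 5.2 Submatrices of size less than $2k$

For smaller $s$, we add to the matrix from Lemma 8 a large random matrix of low rank. A matrix or vector is called Gaussian if its entries are independent and standard normal. We use three known facts about a Gaussian matrix $\Omega\in\mathbb R^{p\times q}$.

- *Concentration* [2]. If $\phi$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(\phi(\Omega)<\mathbb E\phi(\Omega)-\rho)\le e^{-\rho^2/2}$. The same bound holds for the probability that $\Omega$ has distance more than $\rho$ from a given closed set of probability at least $1/2$.
- *Gordon's inequality* [6, 2]. For a closed subset $\mathcal K$ of the unit sphere, $\mathbb E\min_{x\in\mathcal K}\|\Omega x\|_2\ge\mathbb E\|g\|_2-\mathbb E\max_{x\in\mathcal K}g'\cdot x$, where $g\in\mathbb R^p$ and $g'\in\mathbb R^q$ are Gaussian. In particular, $\mathbb E\sigma_q(\Omega)\ge\sqrt p-\sqrt q$ for $p\ge q$.
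- *Szarek's theorem* [15]. If $p=q$ and $l\le p/2$, then the $l$ smallest singular values of $\Omega$ are at most $Cl/\sqrt p$ with probability at least $1-Ce^{-cl^2}$.

**Lemma 9.** *Let $s\ge C$, $d:=\lceil s/2\rceil$, and let $U\in\mathbb R^{s\times(s-d)}$ be Gaussian. Let the columns of $X\in\mathbb R^{s\times d}$ be an orthonormal basis of $\ker U^\top$.*

*(a) Let $j\in\langle d\rangle$. With probability at least $1-e^{-js/32}$, the space $\ker U^\top$ has a subspace of dimension $d-j$ on which $\|x\|_1\ge c\sqrt s\,\|x\|_2$.*

*(b) Let $T\in\mathbb R^{s\times d}$ be fixed with $|T|_F^2\le4s$, and let $1\le l\le s/300$ be an integer. With probability at least $1-Ce^{-cl^2}$, the $l$ smallest singular values of the $d\times d$ matrix $X^\top T$ are at most $Cl/s$.*

*Proof.* (a) Let $\mathcal K$ be the set of unit vectors in $\mathbb R^s$ with $\|x\|_1\le\varepsilon\sqrt s$. For $x\in\mathcal K$ and $R>0$, we have
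$$g'\cdot x\le R\varepsilon\sqrt s+\Big(\sum_i(|g'_i|-R)_+^2\Big)^{1/2}.$$
We fix first $R$ and then $\varepsilon$ as absolute constants such that the right-hand side has mean at most $\sqrt s/10$. By Gordon's inequality and concentration, the set of matrices $U_0$ with $\|U_0^\top x\|_2\ge\sqrt s/2$ on $\mathcal K$ has probability at least $1/2$ for large $s$.

With the stated probability, we thus have $U=U_0+\Delta$ with such a $U_0$ and $|\Delta|_F\le\sqrt{js}/4$. Let $x\in\ker U^\top$ be a unit vector orthogonal to the first $j$ left singular vectors of $\Delta$. Then
$$\|U_0^\top x\|_2=\|\Delta^\top x\|_2\le\sigma_{j+1}(\Delta)\le\sqrt s/4,$$
so that $x\notin\mathcal K$.

(b) At least $d':=\lceil d/2\rceil\ge s/4$ of the $d$ singular values of $T$ are at most $4$. Replacing the vanishing ones by $1/s$ keeps this property and changes the singular values of $X^\top T$ by at most $1/s$. So we may assume $T=QDO^\top$, where $D$ is positive diagonal, and $O$ and $(Q,Q')$ are orthogonal matrices.

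The matrices $\Omega_1:=Q'^\top U$ and $\Omega_2:=Q^\top U$ are independent and Gaussian, and $\Omega_1$ is square. Let $\mathcal H$ be spanned by the last $2l$ right singular vectors of $\Omega_1$. By Szarek's theorem, with probability at least $1-Ce^{-cl^2}$,
$$\|\Omega_1\xi\|_2\le\frac{Cl}{\sqrt s}\|\xi\|_2\qquad\forall\xi\in\mathcal H .$$

Take $d'$ rows of $\Omega_2$ which correspond to diagonal entries of $D$ not exceeding $4$, and restrict them to $\mathcal H$. Conditionally on $\Omega_1$, this is a Gaussian $d'\times2l$ matrix $\Omega_3$. Its Frobenius distance $\phi$ from the matrices of rank at most $l$ is $1$-Lipschitz and satisfies
$$\sqrt l\,\sigma_{2l}(\Omega_3)\le\phi\le\sqrt l\,\sigma_l(\Omega_3).$$
Hence $\mathbb E\phi\ge\sqrt l(\sqrt{d'}-\sqrt{2l})\ge\frac25\sqrt{ls}$, and $\sigma_l(\Omega_3)\ge\sqrt s/5$ with probability at least $1-e^{-ls/50}$.

If both events occur, then for all $\xi$ in an $l$-dimensional subspace of $\mathcal H$, the vector $y:=OD^{-1}\Omega_2\xi$ satisfies $\|y\|_2\ge\sqrt s\,\|\xi\|_2/20$. These vectors $y$ form a space of dimension $l$. Since $Ty=U\xi-Q'\Omega_1\xi$ and $X^\top U=0$, we conclude that $\|X^\top Ty\|_2\le\|\Omega_1\xi\|_2\le C(l/s)\|y\|_2$. $\square$

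For suitable $j$ and $l$, these probabilities are close enough to $1$ to treat all submatrices at once.

**Theorem 5.** *Let $k\ge2$, $1\le t\le k$ and $n\ge m\ge2^{14}k^4$. Then*
$$\Gamma_{k,k+t}(m,n)\ge\frac{c\,k^2}{\sqrt{t+\ln k}\;\big(t+\sqrt{k\ln k}\big)}.$$

*Proof.* For bounded $k$, the statement follows from $\Gamma_{k,k+t}\ge1$. For $t>k/1000$, it follows from $\Gamma_{k,k+t}\ge\Gamma_{k,2k}\ge c\sqrt k$. So let $k$ be large and $t\le k/1000$. Put $s:=k+t$, $d:=\lceil s/2\rceil$, $N:=2^{14}k^4$, and
$$j:=\max\{t,\lceil C_0\ln k\rceil\},\qquad l:=3\max\{t,\lceil C_0\sqrt{k\ln k}\,\rceil\}$$
with a large absolute constant $C_0$. Then $3j\le l\le s/300$.

Take $S\in\mathbb R^{N\times N}$ from Lemma 8 with both parameters equal to $2k$. Let $U,V\in\mathbb R^{N\times(s-d)}$ be independent Gaussian matrices, and let
$$A:=\gamma\,UV^\top+S,\qquad\gamma>0 .$$
Since $s-d\le k$, we have $E^k(A)\ge E^{2k}(S)=1$.

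Consider vectors $I,J$ of $s$ distinct indices each, and let $U_I,V_J$ consist of the corresponding rows of $U,V$. Let $X,Y\in\mathbb R^{s\times d}$ be orthonormal bases of $\ker U_I^\top$ and $\ker V_J^\top$, and put $Z:=X^\top S_{I,J}Y$. We apply Lemma 9(a) to $U_I$ and $V_J$. Conditionally on $V$, we apply Lemma 9(b) to $U_I$ and $T=S_{I,J}Y$, which satisfies $|T|_F^2\le4s$. There are at most $N^{2s}\le e^{Ck\ln k}$ pairs $I,J$. If $C_0$ is large enough, we can therefore fix $U$ and $V$ such that for every pair, $U_I$ and $V_J$ have full rank and all three conclusions hold.

Fix $I$ and $J$. The singular values of $Z$ do not depend on the choice of the bases. We may thus assume that the first $d-j$ columns $X_1,Y_1$ of $X,Y$ span the subspaces from Lemma 9(a). Applying Lemma 9(a) to the rows, then Minkowski's inequality, and then Lemma 9(a) to the columns, we find that every matrix $M=X_1WY_1^\top$ satisfies
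$$|M|_{1,1}\ge c\sqrt s\sum_p\Big(\sum_qM_{pq}^2\Big)^{1/2}\ge c\sqrt s\Big(\sum_q\Big(\sum_p|M_{pq}|\Big)^2\Big)^{1/2}\ge c^2s\,|W|_F. \tag{14}$$

Let $Z'$ be the part of the singular value decomposition of $Z$ which belongs to its $3j$ smallest singular values. Then $|Z'|_F\le C\sqrt j\,l/s$. Let $Z'_1$ be its leading block of size $d-j$. By (14) and the Hahn–Banach theorem, the functional $X_1WY_1^\top\mapsto\operatorname{tr}(W^\top Z_1')$ is represented by a matrix $F\in\mathbb R^{s\times s}$ with
$$X_1^\top FY_1=Z_1',\qquad|F|_{\max}\le C\sqrt j\,l/s^2 .$$
The matrix $Z'-X^\top FY$ vanishes outside $j$ rows and $j$ columns, and $Z-Z'$ has rank at most $d-3j$. Hence $R_{22}:=X^\top(S_{I,J}-F)Y$ has rank at most $d-j\le d-t$.

Complete $X$ and $Y$ to orthonormal bases of $\mathbb R^s$. In these bases,
$$A_{I,J}-F=\begin{pmatrix}\gamma D+R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix},$$
where $D$ is nonsingular of size $s-d$, and neither $D$ nor the $R_{pq}$ depend on $\gamma$. For large $\gamma$, we add $R_{21}(\gamma D+R_{11})^{-1}R_{12}=O(1/\gamma)$ to the lower right block. The resulting matrix has the Schur complement $R_{22}$, and therefore rank at most $(s-d)+(d-t)=k$.

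Since there are finitely many pairs $I,J$, we obtain $L_{k,s}(A)\le C\sqrt j\,l/k^2$ for large $\gamma$. Together with $E^k(A)\ge1$, this proves the theorem. $\square$

Theorems 3, 4 and 5 determine the order of the gap in the following cases.

**Corollary 1.** *Let $k\ge2$ and $n\ge m\ge2^{14}k^4$.*

*(a) We have $\Gamma_{k,2k}(n,n)\asymp\sqrt k+\min\{k,\ln n\}$.*

*(b) If $n\ge e^k$, then $\Gamma_{k,2k}(m,n)\asymp\sqrt{k\min\{k,\ln m\}}$.*

*(c) If $n\le2^{14}k^4e^{\sqrt k}$ and $\sqrt{k\ln k}\le t\le k$, then $\Gamma_{k,k+t}(m,n)\asymp k^2/t^{3/2}$.*

In particular, each of the three terms in $\kappa$ and the exponent $3/2$ in Theorem 3 are attained. Since $H_k(A)\le CL_{k,2k}(A)$ by Lemma 7, Theorem 1 is also of optimal order in cases (a) and (b).

**Remark 4.** By Theorem 4, a gap which is bounded independently of $k$, $m$ and $n$ requires submatrices of size exponential in $k$. At the other end of the scale, the range $t<\sqrt{k\ln k}$ is not settled by our results. For submatrices of size $k+1$, as used in [5], the bound (1) and Theorem 5 give
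$$c\,\frac{k^{3/2}}{\ln k}\le\Gamma_{k,k+1}(m,n)\le(k+1)^2\qquad(k\ge2,\ n\ge m\ge2^{14}k^4),$$
and we do not know the correct exponent.
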